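# Propositional Dynamic Logic with Variable Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the logic $\mathbb{N}\mathtt{PDL}$ of Manoorkar and Poiger, every modality carries a natural number bounding the cost of a program execution. We replace these numbers by linear terms in budget variables, with natural coefficients, and ask whether the resulting schema is valid for all values of the variables. We prove that this is decidable, even if a variable bounds both diamonds and boxes: from a schema one can compute finitely many instances whose validity implies that of all the others. The problem is nevertheless Tower-hard, and a schema of length $O(k)$ may first fail at a budget exceeding a tower of $k$ twos. Two neighbouring problems are undecidable: validity for *some* values of two budget variables, and validity for all values of one variable once a modality without cost bound is allowed.

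## 1. Introduction

Propositional Dynamic Logic ($\mathtt{PDL}$) describes which states the executions of a regular program can reach [9]. Manoorkar and Poiger [12] recently proposed a variant, $\mathbb{N}\mathtt{PDL}$, which also records what an execution costs. Transitions are weighted by extended natural numbers, and $\langle\pi\rangle^m\varphi$ says that $\pi$ can reach $\varphi$ on a budget of $m$. They show that this logic is decidable.

Laws about costs, however, are rarely stated for one particular budget. A typical law is
$$\langle a^*\rangle^{z_1}\langle a^*\rangle^{z_2}p\;\to\;\langle a^*\rangle^{z_1+z_2}p\qquad\text{for all } z_1,z_2\in\mathbb N,$$
and laws of this kind appear among the axioms and in the completeness proof of [12]. A decision procedure for $\mathbb{N}\mathtt{PDL}$ checks only one instance at a time. This raises the question of the present article: *can one decide whether a cost law holds for all budgets?*

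There is reason to expect a negative answer. In parametric linear temporal logic, satisfiability becomes undecidable when eventually-operators and always-operators share their parameters [1, 17], and such sharing is exactly what cost laws require. It is true that a formula of $\mathbb{N}\mathtt{PDL}$ inspects a model only up to a bounded cost. But that bound is now a variable, and it may be arbitrarily large compared to the other budgets. In fact, two budget variables suffice to simulate counter machines for arbitrarily many steps (Subsection 4.2).

Our main result is that the answer is positive for laws whose indices are linear terms with natural coefficients. For every such schema one can compute a *finite test set* of budgets, also under a side condition in Presburger arithmetic (Theorem 3.11). The proof describes the possible reasons for a budget to fail by a context-free set of *obstructions* (Subsection 3.2). Near any direction in the space of budgets, the obstructions decompose into finitely many kinds of pieces (Subsection 3.3). Compactness and an induction on dimension then give the test set (Subsection 3.4).

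We also show that the problem is Tower-hard (Theorem 4.5). It becomes undecidable if "for all budgets" is replaced by "for some budgets", or if one modality without cost bound is admitted (Theorem 4.6). We do not prove a matching upper complexity bound.

**Related Work.** The closest logics with variable bounds are parametric linear temporal logic [1], parametric linear dynamic logic [7], and their extensions by costs due to Zimmermann [17]. These are linear-time logics with unbounded modalities. Their decision procedures require that no variable bounds both a diamond and a box, which makes truth monotone in each variable. We impose no such restriction. For branching time, [6] and [4] study parameters in model checking, where the system is given, whereas our question ranges over all models. The idea that a bounded horizon can restore decidability is familiar from time-bounded verification [14], where the horizon and the timing constants are fixed numbers.

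Several ingredients of our proofs are borrowed. Theorem 3.6 adapts the classical solution of difference constraints by shortest paths. The induction over the reals in Lemma 3.7 is in the style of the termination proofs for fusible numbers, see [5, Proposition 6.3]. Storing counters as offsets in rounds of parametric length goes back to work on parametric timed automata [2, 3], and pairing a counter with its complement goes back to Lipton [11]. From [12] we use only the definition of the logic and its decidability.

## 2. Propositional Dynamic Logic with Variable Budgets

We first recall $\mathbb{N}\mathtt{PDL}$ and define schemas (Subsection 2.1). We then restate the semantics in terms of paths (Subsection 2.2).

### 2.1. Syntax and Semantics

The formulas and programs of $\mathbb{N}\mathtt{PDL}$ are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\pi\rangle^m\varphi,\qquad \pi::=a\mid\pi\cup\pi\mid\pi;\pi\mid\pi^*\mid\varphi?,$$
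where $m\in\mathbb N$. We write $[\pi]^m\varphi$ for $\neg\langle\pi\rangle^m\neg\varphi$.

A *model* consists of a set $X$ of states, a valuation, and a map $R_a\colon X^2\to\mathbb N^\infty=\mathbb N\cup\{\infty\}$ for each atomic program $a$. These maps extend to all programs:

- $R_{\pi_1\cup\pi_2}$ is the pointwise minimum of $R_{\pi_1}$ and $R_{\pi_2}$.
- $R_{\pi_1;\pi_2}(x,y)=\min_v\big(R_{\pi_1}(x,v)+R_{\pi_2}(v,y)\big)$.
- $R_{\pi^*}(x,y)$ is the least total cost of a finite, possibly empty, sequence of $\pi$-steps from $x$ to $y$.
- $R_{\psi?}(x,y)$ is $0$ if $x=y$ and $x\Vdash\psi$, and $\infty$ otherwise.

Finally, $x\Vdash\langle\pi\rangle^m\psi$ iff $R_\pi(x,y)\le m$ and $y\Vdash\psi$ for some $y$. Satisfiability and validity of formulas are decidable [12, Theorem 3.12].

**Definition 2.1 (Schemas).** Let $z_1,\dots,z_k$ be *budget variables*. A *form* is an expression $f=c_0+c_1z_1+\dots+c_kz_k$ with integer coefficients, and $f^\circ=f-c_0$ is its *linear part*. A *term* is a form with all $c_i\ge 0$.

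A *schema* is built like a formula, with terms as the indices of its modalities. For $\bar m\in\mathbb N^k$, the *instance* $\varphi(\bar m)$ is obtained by evaluating all indices at $\bar m$. A schema is *uniformly valid* if all its instances are valid.

**Example 2.2 (Two expensive steps).** The law in the introduction is uniformly valid. In contrast, consider
$$[a]^{z_1}\bot\wedge[a]^{z_2}[a]^{z_1}\bot\;\to\;[a;a]^{z_2}\bot .$$
A countermodel needs two consecutive steps, each costing more than $z_1$, with total cost at most $z_2$. So the instance at $(m_1,m_2)$ is valid exactly if $m_2\le 2m_1+1$. Example 4.2 will show that the dependence on the budgets need not be linear. $\blacksquare$

### 2.2. Paths and Traces

Fix a schema $\varphi$. To avoid trivialities, we assume that it contains a modality. Let $\mathrm{Sub}$ be its set of subformulas, including those inside tests. For $\psi\in\mathrm{Sub}$, let $H_\psi$ be the sum of the indices of all modalities occurring in $\psi$. We call the term $H=H_\varphi$ the *horizon*. For a *modal* subformula $\chi=\langle\pi\rangle^t\psi$ we put $t_\chi=t$.

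A *label* is a set $\Gamma\subseteq\mathrm{Sub}$ which respects the negations and conjunctions in $\mathrm{Sub}$. A *trace* is a word $\Gamma_0a_1\Gamma_1\cdots a_r\Gamma_r$, with $r\ge0$, in which labels alternate with atomic programs of $\varphi$.

As for guarded strings [10], each program in $\varphi$ denotes a regular set of traces. The set $\mathcal L(a)$ consists of all $\Gamma a\Gamma'$, and $\mathcal L(\psi?)$ consists of the one-letter traces $\Gamma$ with $\psi\in\Gamma$. Choice is union, while composition and iteration concatenate traces by merging a common label. For $\chi=\langle\pi\rangle^t\psi$ let $\mathcal L_\chi=\mathcal L(\pi;\psi?)$.

A *path* $x_0a_1x_1\cdots a_rx_r$ in a model has *cost* $\sum_iR_{a_i}(x_{i-1},x_i)$. If the states carry labels, then each path has a trace.

**Lemma 2.3.** *Let $\lambda$ assign labels to the states of a model, let $x$ be a state, and let $\chi\in\mathrm{Sub}$ be modal. Suppose that $\psi\in\lambda(y)\Leftrightarrow y\Vdash\psi(\bar m)$ for all proper subformulas $\psi$ of $\chi$ and all $y$ reachable from $x$ at cost at most $t_\chi(\bar m)$. Then $x\Vdash\chi(\bar m)$ iff some path from $x$ of cost at most $t_\chi(\bar m)$ has its trace in $\mathcal L_\chi$.*

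*Proof.* First take the *true labelling* $\lambda(y)=\{\psi\in\mathrm{Sub}\mid y\Vdash\psi(\bar m)\}$. By induction on $\pi$, the cost of the instance of $\pi$ from $x$ to $y$ is the least cost of a path from $x$ to $y$ with trace in $\mathcal L(\pi)$. This gives the claim for the true labelling. The general case follows, since membership in $\mathcal L_\chi$ depends only on which proper subformulas of $\chi$ the labels contain. $\square$

## 3. Decidability

We first separate the shape of a model from its costs (Subsection 3.1). Next we give a criterion for moving a model from one budget vector to another (Subsection 3.2), and study this criterion for large budgets (Subsection 3.3). It follows that finitely many budget vectors account for all the others (Subsection 3.4). The schema $\varphi$ stays fixed until Theorem 3.11.

### 3.1. Skeletons and Timings

**Definition 3.1 (Skeletons).** An *$N$-skeleton* is a rooted, possibly infinite tree whose nodes $u$ carry labels $\lambda(u)$ and whose edges carry atomic programs. Its edges are partitioned into *blocks*. A block is a downward path with at least one and at most $N$ edges, and it is assigned one of the indices of $\varphi$. We require:

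1. The label of the root contains $\varphi$.
2. For every node $u$ and every modal $\chi\in\lambda(u)$, either the one-letter trace $\lambda(u)$ is in $\mathcal L_\chi$, or some block with index $t_\chi$ starts at $u$ and has its trace in $\mathcal L_\chi$.

A triple $(u,v,t_\chi)$ is *critical* if $\chi\notin\lambda(u)$, the node $v$ is $u$ or a descendant of $u$, and the trace from $u$ to $v$ is in $\mathcal L_\chi$.

Blocks are the paths which have to be cheap. Critical triples describe the paths which have to be expensive.

**Definition 3.2 (Timings).** A *timing* of a skeleton at $\bar m$ is a map $T$ from nodes to $\mathbb N^\infty$, with value $0$ at the root, such that:

- (T1) $T(u)\le T(v)$ whenever $u$ is an ancestor of $v$.
- (T2) $T(v)\le T(u)+t(\bar m)$ for every block from $u$ to $v$ with index $t$, provided that $T(u)+t(\bar m)\le H(\bar m)$.
- (T3) $T(u)+t(\bar m)+1\le T(v)$ for every critical triple $(u,v,t)$.

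A timing is *total* if its values are finite and (T2) holds without the proviso.

**Lemma 3.3.** *If some skeleton has a timing at $\bar m$, then $\varphi(\bar m)$ is satisfiable.*

*Proof.* Take as states the nodes with finite $T$, and read the valuation off the labels. Put $R_a(u,v)=T(v)-T(u)$ if there is an $a$-edge from $u$ to $v$, and $R_a(u,v)=\infty$ otherwise. We show by induction on $\psi\in\mathrm{Sub}$ that
$$T(u)+H_\psi(\bar m)\le H(\bar m)\quad\text{implies}\quad\big(u\Vdash\psi(\bar m)\Leftrightarrow\psi\in\lambda(u)\big).$$
The Boolean cases are immediate. For modal $\chi$, every proper subformula $\psi$ satisfies $t_\chi(\bar m)+H_\psi(\bar m)\le H_\chi(\bar m)$. So the inductive hypothesis makes Lemma 2.3 applicable at $u$. If $\chi\in\lambda(u)$, then Definition 3.1(2), (T1) and (T2) provide the required path. If $\chi\notin\lambda(u)$, then (T3) excludes such a path. In particular, the root satisfies $\varphi(\bar m)$. $\square$

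For the converse, it matters that the length of blocks can be bounded independently of the budgets.

**Proposition 3.4 (Short blocks).** *From $\varphi$ one can compute $N\ge1$ such that, whenever $\varphi(\bar m)$ is satisfiable, some $N$-skeleton has a total timing at $\bar m$.*

*Proof.* For each modal $\chi$, choose a deterministic automaton for $\mathcal L_\chi$ with state set $Q_\chi$. It enters a state $\iota_\chi(\Gamma_0)$ on the first label and then reads the pairs $a_i\Gamma_i$. Let $Q$ be the disjoint union of the sets $Q_\chi$. By Ramsey's theorem, we can compute $N_0$ such that every $|Q|$-colouring of the pairs from an $N_0$-element set has a monochromatic subset of size $|Q|+2$. Put $N=2^{|\mathrm{Sub}|}\,|Q|\,N_0$.

Let $x_0\Vdash\varphi(\bar m)$ in some model, and let $\lambda$ be the true labelling. For $q\in Q$, let $d(x,q)\in\mathbb N^\infty$ be the least cost of a path $xa_1x_1\cdots a_rx_r$ such that $a_1\lambda(x_1)\cdots a_r\lambda(x_r)$ takes $q$ to an accepting state. By Lemma 2.3,
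$$\chi\notin\lambda(x)\quad\text{implies}\quad d\big(x,\iota_\chi(\lambda(x))\big)\ge t_\chi(\bar m)+1.\tag{1}$$

**Safe histories.** A *history* is a trace $\Gamma_0a_1\cdots a_r\Gamma_r$ together with natural numbers $0=T_0\le\dots\le T_r$. For $q\in Q_\chi$ and $i\le r$, define
$$E_i(q)=\max\{T_l+t_\chi(\bar m)+1\mid l\le i,\ \chi\notin\Gamma_l,\ \text{the automaton reaches } q\text{ on }\Gamma_la_{l+1}\cdots\Gamma_i\},$$
where $\max\varnothing=0$. Thus $E_{i+1}(q)$ is the maximum of the values $E_i(q')$ for those $q'$ which $a_{i+1}\Gamma_{i+1}$ takes to $q$, and of the contribution of $l=i+1$, if there is one. In particular, $E_{i+1}$ depends monotonically on $E_i$.

Position $i$ is *safe for* a state $x$ if $\Gamma_i=\lambda(x)$ and $E_i(q)\le T_i+d(x,q)$ for all $q$. A history is *safe* if each position is safe for some state. We note three facts.

- (S1) The history consisting of $\lambda(x_0)$ alone is safe, by (1).
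- (S2) Suppose the last position $r$ is safe for $x$, and $R_a(x,y)<\infty$. Append $a\lambda(y)$ with time $T_r+R_a(x,y)$. Then the new position is safe for $y$. This follows from (1) and from $d(x,q')\le R_a(x,y)+d(y,q)$, which holds whenever $a\lambda(y)$ takes $q'$ to $q$.
- (S3) In a safe history, if $\chi\notin\Gamma_l$ and $\Gamma_l\cdots\Gamma_i\in\mathcal L_\chi$, then $T_l+t_\chi(\bar m)+1\le T_i$. This holds because $d(x,q)=0$ for accepting $q$.

**Short extensions.** Take a safe history with last position $r$, and a modal $\chi\in\Gamma_r$ with $\Gamma_r\notin\mathcal L_\chi$. By Lemma 2.3 and (S2), it has a safe extension to some position $r'>r$ with $\Gamma_r\cdots\Gamma_{r'}\in\mathcal L_\chi$ and $T_{r'}\le T_r+t_\chi(\bar m)$. Choose such an extension with $r'$ minimal. We claim that $r'-r\le N$.

Call two of the new positions *similar* if they have the same label and the automaton for $\chi$, started at position $r$, is in the same state at both.

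Suppose that $i<j$ are similar and $E_i\le E_j$ pointwise. Delete the positions $i,\dots,j-1$, and join $i-1$ to $j$ by the letter $a_i$, keeping all remaining times. In the new history, the contributions to position $j$ from positions $l<i$ are bounded by the old $E_i$. The contribution from $l=j$ is unchanged. So $E_j$ has not increased, and by monotonicity no later function $E_l$ has increased. The shortened history is therefore safe, and its trace from $r$ is still in $\mathcal L_\chi$. This contradicts minimality.

Hence each similar pair $i<j$ can be coloured by some $q$ with $E_j(q)<E_i(q)$. If $r'-r>N$, there are positions $i_0<\dots<i_{|Q|+1}$ and a state $q$ with
$$E_{i_0}(q)>E_{i_1}(q)>\dots>E_{i_{|Q|+1}}(q).$$
Any contribution to one of these values from a position $l>i_0$ would be at least $E_{i_0}(q)$. So there is no such contribution, and all these values lie in $\{0\}\cup E_{i_0}(Q)$. This set has at most $|Q|+1$ elements, a contradiction. The claim follows.

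**The skeleton.** Start with the root given by (S1). At each node $u$, and for each modal $\chi\in\lambda(u)$ with $\lambda(u)\notin\mathcal L_\chi$, attach a short extension of the history of $u$ as a fresh block with index $t_\chi$. Repeat this at all new nodes. The times form a total timing of the resulting $N$-skeleton, where (T3) holds by (S3). $\square$

From now on, $N$ is the number from Proposition 3.4.

### 3.2. Obstructions and the Transfer Theorem

Each of (T1)–(T3) bounds the time of one node in terms of the time of another. We record chains of such bounds as words. There is an *up letter* ${\uparrow}t$ of weight $t$, for $t=0$ and for each index $t$ of $\varphi$. There is a *down letter* ${\downarrow}t$ of weight $-t-1$ for each index $t$, and one further down letter ${\downarrow}$ of weight $0$.

The *weight* $\|w\|$ of a word is the sum of the weights of its letters, so it is a form. The *$\bar m$-weight* of $w$ is $\|w\|(\bar m)$. Its *$\bar m$-height* is the largest $\bar m$-weight of a prefix of $w$, including the empty prefix.

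**Definition 3.5 (Hops and obstructions).** Every up letter is a *hop* of rank $0$. If $B_0$ is a hop of rank $j<N$, if $B_1,\dots,B_r$ are hops of any ranks ($r\ge0$), and if $c$ is a down letter, then
$$A=(B_0B_1\cdots B_r\,c)$$
is a hop of rank $j+1$, with *head* $B_0$ and *return* $B_1\cdots B_rc$. The brackets only record how $A$ was built and have no weight. The *subhops* of a hop are the hop itself and the subhops of its constituents $B_i$.

Admissibility at $\bar m$ is defined recursively. Every up letter is *admissible*. The hop $A$ above is admissible if

- its $\bar m$-height is at most $H(\bar m)$,
- all of $B_0,\dots,B_r$ are admissible and have $\bar m$-weight at least $0$, and
- its return has $\bar m$-weight at most $0$.

An admissible hop is *good* if its $\bar m$-weight is at least $0$. Otherwise it is an *obstruction at $\bar m$*. We put
$$C(\bar m)=\{\bar n\in\mathbb N^k\mid \|A\|(\bar n)<0\text{ for every obstruction }A\text{ at }\bar m\}.$$

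Intuitively, a hop jumps to the end of a block and then moves back along that block, possibly by detours through the blocks attached to it. Note that $\bar m\in C(\bar m)$.

**Theorem 3.6 (Transfer Theorem).** *If $\bar n\in C(\bar m)$ and $\varphi(\bar n)$ is satisfiable, then $\varphi(\bar m)$ is satisfiable.*

*Proof.* Take an $N$-skeleton with a total timing $T'$ at $\bar n$. By Lemma 3.3, it suffices to find a timing of this skeleton at $\bar m$. Note that $u\ne v$ in every critical triple $(u,v,t)$, since $T'$ is finite and satisfies (T3).

**Hops in the skeleton.** We say that ${\downarrow}$ *leads* from any node to each of its proper ancestors. The letter ${\downarrow}t$ leads from $v$ to $u$ if $(u,v,t)$ is critical. For a block $\beta$ with first node $u$ and index $t$, we define recursively:

- The hop ${\uparrow}t$ leads along $\beta$ from $u$ to the last node of $\beta$.
- Suppose $B_0$ leads along $\beta$ from $u$ to $v'$, the hops $B_1,\dots,B_r$ lead successively from $v'$ to $v''$ along any blocks, and $c$ leads from $v''$ to a node $v$ strictly between $u$ and $v'$. Then $(B_0B_1\cdots B_rc)$ leads along $\beta$ from $u$ to $v$.

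The second clause moves the endpoint strictly towards $u$ within $\beta$. So all these hops have rank less than $N$.

If $w$ leads from $u$ to $v$, then $T'(v)-T'(u)\le\|w\|(\bar n)$, by induction from (T1)–(T3). A hop always leads to a descendant, so its $\bar n$-weight is then at least $0$. Since $\bar n\in C(\bar m)$, we obtain:
$$\text{a hop which leads from one node to another is not an obstruction at }\bar m.\tag{2}$$

**The new timing.** A *route* to $v$ is a sequence $B_1\cdots B_r$ of hops, each good at $\bar m$, which lead successively from the root to $v$, such that the whole sequence has $\bar m$-height at most $H(\bar m)$. Let $T(v)\in\mathbb N^\infty$ be the least $\bar m$-weight of a route to $v$. The root has value $0$, and (T2) holds because an up letter can be appended to an optimal route.

For (T1) and (T3), let a down letter $c$ lead from $v$ to $u$, where $T(v)<\infty$. We must show that
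$$T(u)\le T(v)+\|c\|(\bar m).\tag{3}$$
Let $B_1\cdots B_r$ be an optimal route to $v$, where $B_i$ leads from $u_{i-1}$ to $u_i$. Since the $B_i$ are good, every final segment $B_i\cdots B_r$ has $\bar m$-height at most $H(\bar m)$. As $u$ is a proper ancestor of $v$, one of the following cases applies for some $i\le r$.

• *Case $u=u_{i-1}$:* The word $w=B_i\cdots B_rc$ leads from $u$ back to $u$, so $\|w\|(\bar n)\ge0$. If $\|w\|(\bar m)<0$, then $({\uparrow}0\;w)$ would be an obstruction at $\bar m$, contradicting $\bar n\in C(\bar m)$. Hence $\|w\|(\bar m)\ge0$, and the route $B_1\cdots B_{i-1}$ shows (3).

• *Case $u$ lies strictly between $u_{i-1}$ and $u_i$:* Let $w=B_{i+1}\cdots B_rc$ if this word has $\bar m$-weight at most $0$, and let $w={\downarrow}$ otherwise. The hop $A=(B_i\,w)$ is admissible at $\bar m$ and leads from $u_{i-1}$ to $u$. By (2) it is good. So $B_1\cdots B_{i-1}A$ is a route to $u$, and it shows (3). $\square$

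### 3.3. Obstructions near a Direction

Write $|\bar m|=m_1+\dots+m_k$, and let $\Delta=\{\xi\in\mathbb R_{\ge0}^k\mid|\xi|=1\}$ be the set of *directions*. Fix $\xi\in\Delta$, which may be irrational. The *$\xi$-weight* of a word $w$ is $\|w\|^\circ(\xi)$, and its *$\xi$-height* is the largest $\xi$-weight of a prefix. A hop is *solid* if all its subhops have positive $\xi$-weight.

For irrational $\xi$, forms take arbitrarily small positive values at $\xi$. The bound on ranks still gives the following.

**Lemma 3.7.** *For every real $h$, only finitely many solid hops have $\xi$-height at most $h$.*

*Proof.* Let $S(h,j)$ be the set of solid hops of rank at most $j$ and $\xi$-height at most $h$. The set $S(0,N)$ is empty. If the lemma fails, then $h^*=\sup\{h\mid S(h,N)\text{ is finite}\}$ is a real number. We show by induction on $j\le N$ that $S(h^*+\delta_j,j)$ is finite for some $\delta_j>0$. For $j=N$ this contradicts the definition of $h^*$.

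For $j=0$, any $\delta_0$ will do. Given $\delta_j$, choose $0<\varepsilon\le\delta_j$ such that every member of the finite set $S(h^*+\delta_j,j)$ has $\xi$-weight at least $\varepsilon$. Put $\delta_{j+1}=\varepsilon/2$, and consider a hop
$$(B_0B_1\cdots B_rc)\in S(h^*+\varepsilon/2,\,j+1).$$
Its head lies in $S(h^*+\delta_j,j)$, so it has $\xi$-weight at least $\varepsilon$. All $B_i$ have positive $\xi$-weight, so $B_1,\dots,B_r$ lie in $S(h^*-\varepsilon/2,N)$. This set is finite by the definition of $h^*$. Hence the $\xi$-weights of its members have a positive lower bound, which bounds $r$. Only finitely many hops of this shape exist. $\square$

There may be infinitely many obstructions at each $\bar m$, and they vary with $\bar m$. The next result shows that near $\xi$ their weights are all generated by one finite set.

**Proposition 3.8 (Local decomposition).** *There are a finite set $\Phi$ of forms with $f^\circ(\xi)\le0$ for all $f\in\Phi$, a neighbourhood $U$ of $\xi$ in $\Delta$, and an integer $\mu\ge1$ with the following property. If $\bar m\in\mathbb N^k$ satisfies $|\bar m|\ge\mu$ and $\bar m/|\bar m|\in U$, then the weight of every obstruction at $\bar m$ is a sum of members of $\Phi$, with repetitions allowed.*

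*Proof.* Let $h=H^\circ(\xi)$, and let $S$ be the finite set of solid hops of $\xi$-height at most $h$. Let $\Sigma$ be the set of sequences of members of $S$, including the empty one, whose $\xi$-height is at most $h$. This set is finite, because the members of $S$ have positive $\xi$-weight. Let $W$ be the finite set of prefixes of the words $\sigma B$ and $\sigma c$, where $\sigma\in\Sigma$, $B\in S$, and $c$ is any letter. Put
$$\Phi=\{\|w\|\;\mid\; w\in W,\ \|w\|^\circ(\xi)\le0\},$$
and let $\Phi^+$ be the set of finite sums of members of $\Phi$, including $0$.

For every form $f$, the quotient $f(\bar m)/|\bar m|$ tends to $f^\circ(\xi)$ as $|\bar m|\to\infty$ and $\bar m/|\bar m|\to\xi$. Since $W$ is finite, we can choose $U$ and $\mu$ such that, for all $\bar m$ as in the statement and all $w\in W$:

- (a) if $\|w\|^\circ(\xi)>0$, then $\|w\|(\bar m)>0$;
- (b) if $\|w\|^\circ(\xi)>h$, then $\|w\|(\bar m)>H(\bar m)$.

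Fix such an $\bar m$. We claim that every hop $A$ which is admissible at $\bar m$ satisfies one of the following.

- (I) $\|A\|\in\Phi^+$.
- (II) There is $\tilde A\in S$, of the same rank as $A$, such that $\|A\|-\|\tilde A\|\in\Phi^+$ and the $\bar m$-weight and $\bar m$-height of $\tilde A$ are at most those of $A$.

By (a), alternative (II) forces $\|A\|(\bar m)>0$. So obstructions satisfy (I), and the claim implies the proposition. We prove the claim by induction on the construction of $A$.

• *Case $A={\uparrow}t$:* If $t^\circ(\xi)=0$, then (I) holds. Otherwise $0<t^\circ(\xi)\le h$, and (II) holds with $\tilde A=A$.

• *Case $A=(B_0\cdots B_rc)$:* Let $\tilde B_i$ be the empty word if $B_i$ satisfies (I), and the hop given by (II) otherwise. Since $B_i$ is good, in both cases the $\bar m$-weight and $\bar m$-height of $\tilde B_i$ are at most those of $B_i$. Put $\sigma=\tilde B_0\cdots\tilde B_r$. Then $\|A\|-\|\sigma c\|\in\Phi^+$, and the $\bar m$-weight and $\bar m$-height of $\sigma c$ are at most those of $A$.

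We check that $\sigma\in\Sigma$. Suppose $\tilde B_0\cdots\tilde B_{i-1}\in\Sigma$. Then all prefixes of $\tilde B_0\cdots\tilde B_i$ lie in $W$. Their $\bar m$-weights are at most $H(\bar m)$, so by (b) their $\xi$-weights are at most $h$. Thus $\tilde B_0\cdots\tilde B_i\in\Sigma$. By induction on $i$ we get $\sigma\in\Sigma$, and hence $\sigma c\in W$.

If $\sigma c$ has $\xi$-weight at most $0$, then $\|\sigma c\|\in\Phi$, and (I) holds. Otherwise $\sigma c$ has positive $\bar m$-weight, by (a). Then $\tilde B_0$ is not empty: if it were, the $\bar m$-weight of $\sigma c$ would be at most that of the return of $A$, which is at most $0$. So $\tilde A=(\sigma c)$ is a solid hop with head $\tilde B_0$, of the same rank as $A$. Its $\xi$-height is at most $h$, because $c$ has $\xi$-weight at most $0$. Hence (II) holds. $\square$

### 3.4. Finite Test Sets

A *rational polyhedron* is a subset of $\mathbb R_{\ge0}^k$ defined by finitely many non-strict linear inequalities with integer coefficients.

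**Proposition 3.9 (Covering).** *For every rational polyhedron $P$ there is a finite set $F\subseteq P\cap\mathbb N^k$ such that $P\cap\mathbb N^k\subseteq\bigcup_{\bar m\in F}C(\bar m)$.*

*Proof.* We use induction on the dimension of $P$. If $P$ is bounded, take $F=P\cap\mathbb N^k$. So let $P$ be unbounded. Let $\Delta_P\subseteq\Delta$ be the compact set of directions satisfying the inequalities of $P$ with their constant terms removed.

**Reduction to one direction.** For each $\xi\in\Delta_P$, take $\Phi_\xi$, $U_\xi$ and $\mu_\xi$ from Proposition 3.8. By shrinking $U_\xi$, we may assume that it is the intersection of $\Delta$ with a closed rational box having $\xi$ in its interior. Then
$$P_\xi=\{\bar x\in P\;\mid\;|\bar x|\ge\mu_\xi,\ \bar x/|\bar x|\in U_\xi\}$$
is a rational polyhedron. Choose finitely many $\xi$ such that the interiors of the sets $U_\xi$, relative to $\Delta$, cover $\Delta_P$.

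If a sequence in $P$ tends to infinity, then all accumulation points of its directions lie in $\Delta_P$. So only finitely many points of $P\cap\mathbb N^k$ lie outside the chosen $P_\xi$. We put these points into $F$. It remains to prove the proposition for each chosen $P_\xi$.

**Reduction to lower dimension.** Write the defining inequalities of $P_\xi$, including those for non-negativity, as $\alpha_j\cdot\bar x\ge b_j$ with integer data. The rational homogeneous system
$$\alpha_j\cdot\bar g\ge0\ \text{ for all }j,\qquad f^\circ(\bar g)\le0\ \text{ for all }f\in\Phi_\xi$$
has the non-zero real solution $\xi$. Hence it has a non-zero solution $\bar g\in\mathbb N^k$.

Consider the finitely many *slices* $\{\bar x\in P_\xi\mid\alpha_j\cdot\bar x=b\}$, where $b$ is an integer with $b_j\le b<b_j+\alpha_j\cdot\bar g$. For such a slice we have $\alpha_j\cdot\bar g>0$. Since $P_\xi+\bar g\subseteq P_\xi$, each slice has smaller dimension than $P$. The inductive hypothesis gives a finite set $F_\xi\subseteq P_\xi\cap\mathbb N^k$ such that the sets $C(\bar m)$ with $\bar m\in F_\xi$ cover the integer points of all slices.

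Now let $\bar n\in P_\xi\cap\mathbb N^k$. Let $i\in\mathbb N$ be maximal such that $\bar n'=\bar n-i\bar g$ lies in $P_\xi$. Then $\bar n'-\bar g$ violates a defining inequality, so $\bar n'$ lies in a slice. Hence $\bar n'\in C(\bar m)$ for some $\bar m\in F_\xi$.

Let $A$ be an obstruction at $\bar m$. As $\bar m\in P_\xi$, Proposition 3.8 shows that $\|A\|$ is a sum of members of $\Phi_\xi$. So $\|A\|^\circ(\bar g)\le0$, and
$$\|A\|(\bar n)=\|A\|(\bar n')+i\,\|A\|^\circ(\bar g)<0 .$$
Thus $\bar n\in C(\bar m)$. $\square$

This proof does not compute $F$. However, a suitable $F$ can be recognized.

**Lemma 3.10.** *From $\varphi$ and $\bar m$ one can compute a finite system of linear inequalities defining $C(\bar m)$.*

*Proof.* The obstructions at $\bar m$ form a context-free language. To see this, take one nonterminal for the good hops of each rank, $\bar m$-weight and $\bar m$-height. Take another for the sequences of good hops of each $\bar m$-weight and $\bar m$-height. Only weights and heights in $\{0,\dots,H(\bar m)\}$ are needed. If two words have weights $w,w'$ and heights $h,h'$, then their concatenation has weight $w+w'$ and height $\max(h,w+h')$. So Definition 3.5 translates directly into finitely many productions.

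By Parikh's theorem [15], the letter-count vectors of a context-free language form a computable finite union of linear sets. Hence the weights of the obstructions form a computable finite union of sets $f_0+\mathbb Nf_1+\dots+\mathbb Nf_l$ of forms. All forms in such a set are negative at $\bar n$ iff $f_0(\bar n)<0$ and $f_1(\bar n),\dots,f_l(\bar n)\le0$. $\square$

**Theorem 3.11 (Decidability).** *Given a schema $\psi$ in $k$ variables and a Presburger formula defining a set $Z\subseteq\mathbb N^k$, one can compute a finite set $F\subseteq Z$ such that*
$$\psi(\bar m)\text{ is valid for all }\bar m\in Z\quad\Longleftrightarrow\quad\psi(\bar m)\text{ is valid for all }\bar m\in F.$$
*Consequently, it is decidable whether all instances with budgets in $Z$ are valid. In particular, uniform validity is decidable.*

*Proof.* First let $Z=\mathbb N^k$, and apply the results above to $\varphi=\neg\psi$. Enumerate the finite sets $F\subseteq\mathbb N^k$ until $\bigcup_{\bar m\in F}C(\bar m)=\mathbb N^k$. By Lemma 3.10 this condition is a Presburger sentence, so it can be decided. By Proposition 3.9 the search terminates. By Theorem 3.6, if any instance of $\neg\psi$ is satisfiable, then so is an instance with budgets in $F$.

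A general $Z$ is effectively a finite union of linear sets [8]. Each of these is the image of some $\mathbb N^l$ under a tuple of terms. Substituting these terms into $\psi$ gives a schema, to which the first case applies. Take the union of the images of the resulting test sets.

Finally, each of the finitely many instances can be checked, because $\mathbb{N}\mathtt{PDL}$ is decidable. $\square$

With a single variable, validity eventually stops depending on the budget.

**Corollary 3.12.** *If $\psi$ has one budget variable, then $\{m\mid\psi(m)\text{ is valid}\}$ is finite or cofinite.*

*Proof.* Let $\varphi=\neg\psi$. Here $\Delta=\{1\}$, so Proposition 3.8 gives $m+1\in C(m)$ for all $m\ge\mu$. For these $m$, Theorem 3.6 shows that validity of $\psi(m)$ implies validity of $\psi(m+1)$. $\square$

## 4. Lower Bounds

We first construct short schemas which fail only at very large budgets (Subsection 4.1). We then combine them with a simulation of counter machines, which yields Tower-hardness and the two undecidability results (Subsection 4.2). Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$.

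We use one observation repeatedly. If satisfiable formulas share no atomic programs and no propositional variables, then their conjunction is satisfiable: take disjoint models and identify the satisfying states.

### 4.1. Forcing Large Budgets

For indices $h,s,t$, define
$$\mathrm{dbl}(h,s,t)=\langle b\rangle^s\top\;\wedge\;[(a\cup b)^*]^h\big([b]^t\bot\wedge[b;a]^s\bot\wedge[b]^s\langle a;b;b\rangle^s\top\big).$$

**Lemma 4.1 (Doubling).** *Let $h,s,t\in\mathbb N$, and let $K\ge1$ be an integer.*

1. *If $\mathrm{dbl}(h,s,t)$ is satisfiable and $h\ge2Ks$, then $s>2^Kt$.*
2. *If $h\le Ks$ and $s\ge2^K(t+2)$, then $\mathrm{dbl}(h,s,t)$ is satisfiable.*

*Proof.* *(1):* Let the formula hold at $x_0$. For $j=0,\dots,K$ we find a $b$-transition of cost $c_j\le s/2^j$ whose source $x_j$ is reachable from $x_0$ at cost at most $2js$. The first conjunct gives the case $j=0$.

Given the $j$-th transition, the formula under the outer box holds at $x_j$. So the target of the transition starts an $a;b;b$-path whose three costs $\alpha,c',c''$ satisfy
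$$\alpha+c'+c''\le s<c_j+\alpha .$$
Hence $c'+c''<c_j$, and the cheaper of these two $b$-transitions costs less than $c_j/2$. Its source is reachable from $x_j$ at cost at most $c_j+s\le2s$. This completes the induction. Finally, $[b]^t\bot$ holds at $x_K$, so $t<c_K\le s/2^K$.

*(2):* Put $c_j=2^{K-j}(t+2)-1$ for $0\le j\le K$. Then $t<c_j\le s$, and $c_j=2c_{j+1}+1$ for $j<K$. Take states $(j,0),(j,1),(j,2)$, with $b$-transitions $(j,0)\to(j,1)\to(j,2)$ of cost $c_j$ each. For $j<K$, add $a$-transitions of cost $s+1-c_j$ from both $(j,1)$ and $(j,2)$ to $(j+1,0)$.

Every $b;a$-path costs $s+1$. For $j<K$, the $a;b;b$-paths from $(j,1)$ and $(j,2)$ cost exactly $s$. Reaching a state with $j=K$ from $(0,0)$ costs at least $K(s+1)>h$. So the formula holds at $(0,0)$. $\square$

**Example 4.2 (A non-linear threshold).** Consider the two-variable schema $\neg\mathrm{dbl}(z_1,z_2,1)$. By Lemma 4.1, the least $m_1$ for which the instance at $(m_1,m_2)$ is valid grows as $\Theta(m_2\log m_2)$. Presburger-definable functions grow at most linearly. So the set of budgets at which this schema is valid is not Presburger-definable. $\blacksquare$

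For $k\ge1$, take variables $z_1,\dots,z_{k+1}$. Put $t_0=6z_1$, $t_i=z_i$ for $1\le i\le k$, and $t_{k+1}=z_{k+1}+2$. Define
$$\theta_k=\bigwedge_{i=1}^k\mathrm{dbl}(t_{i-1},t_i,t_{i+1}),$$
using a separate pair of atomic programs in each conjunct.

**Proposition 4.3.** *Let $k\ge1$.*

1. *If $\theta_k(\bar m)$ is satisfiable, then $m_k\ge\mathrm{tow}(k)\,(m_{k+1}+2)$.*
2. *There is a number $J_k$ such that, for every value of $m_{k+1}$, some instance $\theta_k(\bar m)$ with $m_k=J_k(m_{k+1}+2)$ is satisfiable.*

*In particular, $\neg\theta_k$ has $O(k)$ symbols and is not uniformly valid, although all its instances with budgets at most $\mathrm{tow}(k)$ are valid.*

*Proof.* We write $t_i$ also for its value at $\bar m$.

*(1):* Put $K_0=3$ and $K_{i+1}=2^{K_i-1}$. By induction, $K_i\ge\mathrm{tow}(i)+2$. We have $t_0=2K_0t_1$. For $i<k$, Lemma 4.1(1) shows that $t_i\ge2K_it_{i+1}$ implies $t_{i+1}>2^{K_i}t_{i+2}=2K_{i+1}t_{i+2}$. Hence $t_k\ge2K_kt_{k+1}$.

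*(2):* Put $J_0=6$ and $J_i=3\cdot2^{J_{i-1}}$. Choose $m_k,\dots,m_1$ such that $t_i=J_it_{i+1}$ for all $i\le k$. Since $3t_{i+1}\ge t_{i+1}+2$, the $i$-th conjunct is satisfiable by Lemma 4.1(2) with $K=J_{i-1}$. Hence so is their conjunction. $\square$

### 4.2. Counter Machines

A *machine* $M$ has three counters, finitely many locations, and transitions $\tau=(\ell,\mathit{op},\ell')$. From each location there is either one increment, or a zero test and a decrement of the same counter, or no transition. In the last case the location is *halting*. The unique run starts at a location $\ell_0$ with all counters zero.

We simulate each step of $M$ by a *round* of cost at most $L=z+2$. Within a round, the position of a marker $p_i$ represents the value $c(i)$ of counter $i$, and the position of $p_{i+3}$ represents $L-c(i)$. The formula can only force markers to occur late enough, which is why both are needed.

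Take a propositional variable $q_\ell$ for each location, an atomic program $a$, and an atomic program $\tau$ for each transition. Let $\delta_\tau(i)\in\{-1,0,1\}$ be the effect of $\tau$ on counter $i$, and put $\delta_\tau(i+3)=-\delta_\tau(i)$. We use the following programs.

- $\mathsf{sweep}$ is the union of $a^*;p_{j_1}?;a^*;\dots;p_{j_6}?;a^*$ over all permutations $j_1,\dots,j_6$ of $1,\dots,6$.
- $\rho_\tau$ is $p_i?;\mathsf{sweep};\tau$ if $\tau$ is a zero test of counter $i$, and $\mathsf{sweep};\tau$ otherwise.
- $\nu=(a\cup\bigcup_\tau\tau)^*$.

Let $\gamma$ be either $\bot$ or the formula $\mathsf{full}=p_4\vee p_5\vee p_6$. The second choice lets the simulation stop when a counter reaches $L$. Define
$$
\begin{aligned}
\mathsf{copy}&=\bigwedge_{\tau,\,j}\big(p_j\to[a^*;\tau;a^*]^{z+1+\delta_\tau(j)}\neg p_j\big),\\
\mathsf{step}&=\bigwedge_\ell\Big(q_\ell\to\gamma\vee\bigvee_{\tau=(\ell,\mathit{op},\ell')}\langle\rho_\tau\rangle^{z+2}q_{\ell'}\Big),\\
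\mathrm{run}_M^\gamma(h,z)&=q_{\ell_0}\wedge[a^*]^{z+1}\neg\mathsf{full}\wedge[\nu]^h(\mathsf{copy}\wedge\mathsf{step}).
\end{aligned}
$$

**Lemma 4.4 (Simulation).** *Let $h,z,K\in\mathbb N$ and $L=z+2$.*

1. *Assume that $h\ge KL$, and that $\gamma=\bot$ or $L>K$. If $\mathrm{run}_M^\gamma(h,z)$ is satisfiable, then $M$ does not halt within $K$ steps, and its counters stay at most $L$ during these steps.*
2. *Assume that $h\le KL$, and that $\gamma=\mathsf{full}$ or $L>K$. If $M$ never halts, then $\mathrm{run}_M^\gamma(h,z)$ is satisfiable.*

*Proof.* For a sequence of transitions $\tau_0,\tau_1,\dots$ and $i\le3$, let $c_r(i)=\sum_{l<r}\delta_{\tau_l}(i)$. Put $v_r(i)=c_r(i)$ and $v_r(i+3)=L-c_r(i)$.

*(1):* Let the formula hold at $x_0$. For $r=0,\dots,K$ we construct states $x_r$ and transitions $\tau_r=(\ell_r,\mathit{op}_r,\ell_{r+1})$ with the following invariant. The state $x_r$ satisfies $q_{\ell_r}$ and is reachable from $x_0$ at cost at most $rL$, and every $a$-path from $x_r$ to a $p_j$-state costs at least $v_r(j)$. The first two conjuncts of the formula give this for $r=0$.

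Suppose the invariant holds for some $r\le K$. Then $\gamma$ fails at $x_r$, because $L>K$ implies $v_r(i+3)>0$ for all $i$. So $\mathsf{step}$ provides a transition $\tau_r$ and a $\rho_{\tau_r}$-path of cost at most $L$ to a state $x_{r+1}\Vdash q_{\ell_{r+1}}$. For each $j$, this path meets a $p_j$-state $y_j$ after an $a$-path of some cost $e_j$, and
$$v_r(j)\le e_j\le L .$$
Hence $0\le c_r(i)\le L$ for all $i$. If $\tau_r$ is a zero test of counter $i$, then $x_r\Vdash p_i$, so $c_r(i)=0$.

If $r<K$, then $\mathsf{copy}$ holds at $y_j$. An $a$-path of cost $\kappa$ from $x_{r+1}$ to a $p_j$-state yields an $a^*;\tau_r;a^*$-path from $y_j$ of cost at most $L-e_j+\kappa$. By $\mathsf{copy}$, this cost is at least $L+\delta_{\tau_r}(j)$. So
$$\kappa\ge e_j+\delta_{\tau_r}(j)\ge v_{r+1}(j),$$
and the invariant holds for $r+1$.

No counter is negative and every zero test is correct. So $(\ell_r,c_r)_{r\le K}$ is the beginning of the run of $M$, and none of its locations is halting.

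*(2):* Let $\tau_0,\tau_1,\dots$ be the run of $M$, with locations $\ell_0,\ell_1,\dots$. Let $r^*$ be the least $r$ such that either $r=K+1$, or $\gamma=\mathsf{full}$ and $c_r(i)=L$ for some $i$. By our assumption, $0\le v_r(j)\le L$ for all $r\le r^*$.

Take states $(r,e)$ for $r\le r^*$ and $0\le e\le L$. Add $a$-transitions $(r,e)\to(r,e+1)$ of cost $1$. For $r<r^*$, add a $\tau_r$-transition $(r,L)\to(r+1,0)$ of cost $0$. Make $q_{\ell_r}$ true at $(r,0)$ and $p_j$ true at $(r,v_r(j))$, and make nothing else true.

Consecutive $p_j$-states are exactly $L+\delta_{\tau_r}(j)$ apart, so $\mathsf{copy}$ holds everywhere. The formula $\mathsf{step}$ can fail only at $(r^*,0)$. That state either satisfies $\gamma$, or lies at cost $(K+1)L>h$ from $(0,0)$. Finally, $v_0(j)=L$ for $j\ge4$. Hence the formula holds at $(0,0)$. $\square$

The class Tower consists of the problems decidable in time $\mathrm{tow}(e(n))$ for some elementary function $e$. Hardness refers to elementary many-one reductions [16].

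**Theorem 4.5 (Lower Bound).** *Uniform validity is Tower-hard. In particular, it cannot be decided in elementary time.*

*Proof.* Fix a problem in Tower. Counter machines simulate Turing machines with elementary overhead [13]. So from an input we can compute, in elementary time, a machine $M$ and a number $k\ge1$ in unary with the following property: $M$ halts within $\mathrm{tow}(k)$ steps if the input is positive, and never halts otherwise. Consider the schema
$$\neg\big(\theta_k\wedge\mathrm{run}_M^\bot(z_k,z_{k+1})\big),$$
where the two conjuncts use different atomic programs.

Suppose $M$ halts within $\mathrm{tow}(k)$ steps. By Proposition 4.3(1) and Lemma 4.4(1) with $K=\mathrm{tow}(k)$, no instance of the conjunction is satisfiable. So the schema is uniformly valid.

Suppose $M$ never halts. Choose $\bar m$ as in Proposition 4.3(2), with $m_{k+1}=J_k$. By Lemma 4.4(2) with $K=J_k$, the second conjunct is also satisfiable at $\bar m$. So the schema is not uniformly valid. $\square$

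The same simulation shows that Theorem 3.11 depends both on the universal quantifier over budgets and on every modality having a cost bound. Let $[\pi]^{<\infty}\psi$ mean that $\psi$ holds at all states reachable by $\pi$ at finite cost.

**Theorem 4.6 (Undecidable variants).**

1. *Whether a given schema has at least one valid instance is $\Sigma^0_1$-complete, already for two budget variables.*
2. *If $[\pi]^{<\infty}$ is added to the language, uniform validity is undecidable, already for one budget variable and one occurrence of the new modality.*

*Proof.* *(1):* The problem is in $\Sigma_1^0$, since each instance can be checked. For hardness, consider $\neg\mathrm{run}_M^{\mathsf{full}}(z_1,z_2)$. If $M$ halts after $K$ steps, then the instance at $(K(K+2),K)$ is valid, by Lemma 4.4(1). If $M$ never halts, then no instance is valid, by Lemma 4.4(2) with $K=h$.

*(2):* Let $\psi_M(z)$ be $\mathrm{run}_M^\bot(h,z)$ with $[\nu]^h$ replaced by $[\nu]^{<\infty}$. An instance $\psi_M(m)$ implies $\mathrm{run}_M^\bot(h,m)$ for all $h$. So if it is satisfiable, Lemma 4.4(1) shows that the run of $M$ is infinite, with counters at most $m+2$. Conversely, given such a run, the model from the proof of Lemma 4.4(2), continued through all rounds, satisfies $\psi_M(m)$. Thus $\neg\psi_M$ fails to be uniformly valid iff the run of $M$ is infinite and bounded.

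This property is undecidable. Given a two-counter machine $M'$, let $M$ simulate it and increment the third counter after each step. If $M'$ halts, let $M$ alternately increment and decrement one counter forever. Then the run of $M$ is infinite and bounded iff $M'$ halts. $\square$

## 5. Conclusion and Future Research

A cost law of $\mathbb{N}\mathtt{PDL}$ with linear terms as indices holds for all budgets as soon as it holds on a computable finite test set. No restriction on the polarity of the budget variables is needed. The test set may have to contain budgets of non-elementary size, and the decision problem is Tower-hard. Asking for some valid instance, or adding one unbounded modality, leads to undecidability.

The exact complexity of uniform validity remains open. Our algorithm finds its test set by search, and we have not extracted a bound from Lemma 3.7 and Proposition 3.9. In particular, we do not know whether the problem lies in Tower. The lower bound uses an unbounded number of budget variables, so the problem might be elementary for each fixed number of them.

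It is also open whether the existence of a valid instance is decidable for one variable. By Corollary 3.12 the set of valid instances is then finite or cofinite, but our proof does not tell which. Finally, one may ask whether Theorem 3.11 extends to converse programs. Critical paths could then run in both directions through a skeleton, and their costs would no longer be differences of two times.
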